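# Expected polynomial cost and exact inference for Michaelis–Menten mixed models with bounded recirculation

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a pharmacokinetic mixed model involves a differential equation whose stiffness varies widely with the random effects. This paper shows that the random effects themselves keep the cost of solving it low. We consider networks of first-order and Michaelis–Menten flows in which every cycle through a saturable flow contains a flow losing a fraction at least $1/R$ of its content. An iterated Local Linearization scheme solves such a network of size $d$ to accuracy $\varepsilon$, whatever its rate constants. Under nondegenerate log-normal random effects, its expected number of real arithmetic operations is polynomial in $d$, $R$, $\log(1/\varepsilon)$, the logarithms of the coefficients and the inverse spread of the random effects. Averaging is necessary: for some parameter values, every piecewise polynomial approximation has exponential size. As a consequence, Hastings–Metropolis, SAEM and Gibbs algorithms with Gaussian proposals can be run with no solver bias. We also bound the numerical error on the likelihood and on the posterior distribution without any compactness assumption.

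**KEYWORDS:** Compartment model, Harnack inequality, Local linearization scheme, MCMC algorithm, Nonlinear mixed-effects model, Smoothed analysis, Stiff ODE

## 1 Introduction

Population pharmacokinetics describes each patient by an ordinary differential equation (ODE) with random, non-observed coefficients. Estimation algorithms solve this ODE at every simulated value of the coefficients, so the solver affects both their cost and their limit.

Donnet and Samson (2007) study this problem for the Hastings–Metropolis (H-M), SAEM and Gibbs algorithms. They prove that a solver of order $p$ and step size $h$ changes the conditional distribution, the likelihood and the posterior distribution by $O(h^p)$. They recommend the Local Linearization (LL) scheme (Biscay et al., 1996) because of its stability. Xue et al. (2010) and Capistrán et al. (2016) give related results for least squares and Bayes factors. Timonen et al. (2022) and Creswell et al. (2023) examine the effect of solver error in practice.

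The constants in such bounds depend on the stiffness. Donnet and Samson control them by confining the random effects to a compact set, although their Michaelis–Menten example has Gaussian random effects. The known numerical results do not remove this dependence.

- B-convergence (Frank et al., 1981) and the theory of exponential Rosenbrock methods (Hochbruck et al., 2009) need bounds on higher derivatives. These blow up when a Michaelis constant tends to zero.
- The estimate of Crandall and Liggett (1971; see also Nochetto and Savaré, 2006) needs no smoothness, but leads to a number of steps of order $\varepsilon^{-2}$.
- Taylor methods have a cost polynomial in $\log(1/\varepsilon)$ (Ilie et al., 2008; Pouly and Graça, 2016). The bound grows with the rate constants themselves, hence exponentially with their logarithms.

The objective of this paper is a cost polynomial in the size of the network, the number of correct digits and the logarithms of the coefficients, all at once. We obtain it on average over the random effects, for first-order and Michaelis–Menten networks with bounded recirculation through saturable flows. To our knowledge, no such bound was known. For solvers returning a piecewise polynomial trajectory, we show that it fails in the worst case.

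This is a smoothed analysis in the sense of Spielman and Teng (2004), in which the perturbation is already part of the statistical model. Kawamura et al. (2018) give an average-case analysis of Hamiltonian ODEs by a different method. Our main tool is a Harnack inequality, in the spirit of Li and Yau (1986) and Bénilan and Crandall (1981). It bounds the speed of each compartment by its content and its sensitivity to a monotone change of parameters.

Section 2 defines the model and the scheme and states the two complexity theorems. Section 3 treats exact simulation of the non-observed data, and Section 4 the likelihood and the posterior distribution. Section 5 checks the assumptions on pharmacokinetic models. The main proofs are in the appendices.

## 2 Models and notations

Absolute values and inequalities between vectors or matrices are entrywise. The $i$-th unit vector is $\mathbf 1_i$, and $\mathbf 1=\sum_i\mathbf 1_i$. The letters $C$ and $q$ denote absolute constants. Cost means the number of arithmetic operations and comparisons on real numbers.

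### 2.1 A mixed model defined by a compartment network

The network has at most $d$ compartments and at most $d$ flows. Compartment $i$ holds an amount $x_i$. A flow $e$ leaves a compartment $a=a(e)$ at the rate

$$f_e(x_a)=q_ex_a\quad\text{(first-order)}\qquad\text{or}\qquad f_e(x_a)=\frac{V_ex_a}{k_e+x_a}\quad\text{(saturable)}.$$

A fraction $\eta_e\in[0,1]$ of the flow, called its yield, reaches a compartment $b=b(e)\neq a$, and the rest is lost. An elimination has yield zero and needs no target. With $\gamma_e=\eta_e\mathbf 1_b-\mathbf 1_a$, the ODE is

$$\dot x=F(x)=u+\sum_e\gamma_ef_e(x_a).\tag{1}$$

The period $[0,T]$ is divided into $M$ dosing intervals. The infusion rate $u\ge0$ is constant on each of them. A nonnegative dose is added at the start of each, the first dose being $x(0)$.

We make the following assumptions.

- **Assumption H1:** the numbers $q_e,V_e,k_e,1/k_e$, the inverse volumes of the compartments, the doses, the infusion rates and $T$ are at most $\Lambda$, where $\Lambda\ge3$.
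- **Assumption H2 (bounded recirculation):** a given set $\mathcal L$ of flows, with yields $0<\eta_e\le1-1/R$, meets every directed cycle that contains a saturable flow.

If no saturable flow lies on a cycle, H2 holds with $\mathcal L=\emptyset$ and $R=1$. Cycles of first-order flows are unrestricted.

The individual parameter $\phi$ collects the logarithms of $q_e,V_e,k_e$, of the volumes and of the yields in $\mathcal L$. H1 does not restrict $\phi$. It holds for $\Lambda=\Lambda(\phi)$, the smallest integer power of $\mathrm e$ not below $\max(\Lambda_0,\exp\|\phi\|_\infty)$, where $\Lambda_0\ge3$ bounds the design.

The statistical model $\mathcal M$ is

$$y_{ij}=g(t_{ij},\phi_i)+\epsilon_{ij},\qquad \epsilon_{ij}\sim\mathcal N(0,\sigma^2),\qquad\phi_i\sim\pi(\cdot;\beta).$$

Here $g$ is the amount in an observed compartment divided by its volume, and $\theta=(\beta,\sigma^2)$. Each subject has at most $M$ observations, and $\pi$ is carried by values satisfying H2.

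The level $\ell_i$ of compartment $i$ is the largest number of saturable flows on a path that ends at $i$ and avoids $\mathcal L$. By H2, $\ell_i\le d-1$. Levels do not decrease along transfers outside $\mathcal L$, and they increase along the saturable ones. Define a direction $\xi$ by letting $\phi\mapsto\phi+s\xi$ act as

$$V_e\mapsto V_e\,\mathrm e^{s(\ell_a+1/2)/d},\qquad k_e\mapsto k_e\,\mathrm e^{s\ell_a/d},\qquad \eta_e\mapsto\eta_e\,\mathrm e^{-s}\quad(e\in\mathcal L),\tag{2}$$

all other parameters being unchanged. Then $\|\xi\|_\infty\le1$.

- **Assumption H3:** $\phi$ is Gaussian, and its covariance $\Omega$ is such that $\Omega-\tau^2\xi\xi^\top$ is positive semidefinite for some $\tau>0$. Values violating H2 are discarded at no cost.

Every nonsingular $\Omega$ satisfies H3, with $\tau^2$ equal to its smallest eigenvalue divided by $3d$.

### 2.2 Approximation of the regression function

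Put $\kappa=1/\Lambda$. The scheme uses a small number $\rho$ and an integer $p$, both specified in Appendix B. Given the current state $\bar x\ge0$, let $J=F'(\bar x)$ and $N(z)=F(\bar x+z)-F(\bar x)-Jz$. One step is as follows.

- **Step size.** Choose $h$ such that
$$W(h):=\int_0^h\mathrm e^{rJ}|F(\bar x)|\,dr\le\rho(\bar x+\kappa\mathbf 1).\tag{3}$$
Unless the step ends the dosing interval, some coordinate of $W(h)$ must reach half of its bound.
- **Corrections.** Starting from $z^{(0)}=0$, compute for $m<p$ and $t\le h$
$$z^{(m+1)}(t)=\int_0^t\mathrm e^{(t-r)J}\big[F(\bar x)+N(z^{(m)}(r))\big]dr.\tag{4}$$
The function $N(z^{(m)})$ is replaced by a piecewise polynomial interpolant.
- **Update.** The new state is the positive part of $\bar x+z^{(p)}(h)$.

The first iterate $z^{(1)}$ is the usual LL step. Rule (3) limits relative changes of the amounts, as the Dikin ellipsoid does in interior-point methods (Nesterov and Nemirovskii, 1994).

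**Theorem 1** *Fix $\Lambda$, $R$ and $\varepsilon\in(0,1)$, and put $\lambda_0=\log(dRM\Lambda/\varepsilon)$.*

1. *For every $\phi$ satisfying H1 and H2, the scheme returns a piecewise polynomial $x_\varepsilon$ with $\sup_{[0,T]}\|x_\varepsilon-x\|_1\le\varepsilon$. Each step costs at most $C(dR\lambda_0)^q$.*
2. *If H1 and H2 hold at $\phi+s\xi$ for all $s\in[0,s_1]$, where $s_1\le1$, then*
$$\int_0^{s_1}\mathrm{steps}(\phi+s\xi)\,ds\le C\,M\,d^6R^2\lambda_0^6 .$$

**Corollary 1** *Assume H2 and H3, and run the scheme with $\Lambda=\Lambda(\phi)$. Then*

$$E\,\mathrm{cost}(\phi)\le C\,(1+1/\tau)\,M\;E\Big[\big(dR\log(M\Lambda(\phi)/\varepsilon)\big)^q\Big].$$

The proofs are in Appendices A and B. The idea is that the scheme slows down only when some amount changes quickly in relative terms. By the Harnack inequality, that amount is then very sensitive to $s$. After rescaling, however, it is monotone in $s$, so its logarithmic sensitivity has a small integral.

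**Remark 1** No fixed step size makes the ordinary LL scheme uniformly accurate. Take $\dot x=-Vx/(k+x)$, $x(0)=1$, $h=1/n$ and an irrational $V\in(1,2)$. As $k\to0$, the LL iterates tend to $1-Vjh$, whereas the solution stays nonnegative. The supremum of the error over $(V,k)$ is therefore at least 1 for every $n$.

### 2.3 The worst case

The average in Theorem 1 cannot be replaced by a maximum.

**Theorem 2** *For every $n\ge1$, there is an acyclic network with $d=O(n)$ and $\log\Lambda=O(n)$, and an accuracy $\varepsilon=2^{-O(n)}$, with the following property. If a function made of $m$ polynomial pieces of degree at most $D$ approximates the solution within $\varepsilon$ on $[0,1]$, then $m(D+1)>2^{n-1}$.*

The proof is in Appendix C.

## 3 Simulation of the non-observed data

Consider the following algorithms on the exact model $\mathcal M$:

- the H-M algorithm for the $\phi_i$ at fixed $\theta$;
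- SAEM with an H-M simulation step, for $\pi$ in an exponential family (Kuhn and Lavielle, 2004);
- the Gibbs sampler with H-M updates of the $\phi_i$ and of $\sigma^2$.

An iteration means one accept or reject decision. We suppose that operations not involving the ODE are performed exactly. We also suppose that each candidate for a $\phi_i$ satisfies H3 conditionally on the past. This covers nondegenerate Gaussian random walks and draws from a Gaussian population distribution. The starting values are drawn in the same way and are counted as iterations.

**Theorem 3** *Assume H2 and the conditions above.*

1. *Each of these algorithms has an implementation which almost surely takes the same decisions as if $g$ were known exactly.*
2. *Let $b\ge\log\max(\Lambda_0,\|y\|_\infty)$. Consider the first $n$ iterations, stopped before any occurrence of $\|\phi\|_\infty>b$ or $\sigma<\mathrm e^{-b}$. Their expected solver cost is at most*
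$$C\,(1+1/\tau)\,nM\,\big(dRb\log(2nM)\big)^q .$$

The implementation does not use $b$, so the chains are not truncated.

**Proof** We use the retrospective device of Devroye (1986) and Beskos and Roberts (2005). Decision $k$ compares a fresh uniform variable $U_k$ with an acceptance probability $\alpha_k=\min(1,\mathrm e^{\Delta_k})$. The ODE enters $\Delta_k$ only through the residual sums of squares of the candidates drawn so far. In SAEM this includes $\sigma^2$, which is a weighted average of such sums.

For $l=1,2,\dots$, compute the required sums within $2^{-l}$ by Theorem 1, and store them. Interval arithmetic gives an interval containing $\alpha_k$. Stop as soon as $U_k$ lies outside it. Since $U_k\ne\alpha_k$ almost surely, the procedure ends with the correct decision.

Before the stopping time, the interval has length at most $A2^{-l}$, with $\log A=O(b+\log(dnM))$. Condition on the run up to and including the draw of a given candidate. This candidate is needed at precision $l+1$ only if $|U_k-\alpha_k|\le A2^{-l}$ at its own or a later decision. That event has conditional probability at most $2nA2^{-l}$.

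By the proof of Corollary 1, restricted to $\|\phi\|_\infty\le b$, evaluating a candidate at precision $l$ has expected cost at most $C(1+1/\tau)M(dR(b+l+\log M))^q$. Multiplying by $\min(1,4nA2^{-l})$ and summing over $l$ and the candidates gives the bound. ∎

Every convergence result for the ideal algorithms thus applies to their implementation. For instance, with $\pi$ as proposal, the H-M chain is uniformly ergodic because the likelihood is bounded (Tierney, 1994). Its limit is the exact conditional distribution.

## 4 Estimation of parameters on the approximate model

One may instead fix the tolerance. Running the scheme at accuracy $\varepsilon/\Lambda(\phi)$ gives a function $g_\varepsilon$ with $|g_\varepsilon-g|\le\varepsilon$ for every $\phi$ satisfying H2. It defines a model $\mathcal M_\varepsilon$. Let $n$ now be the total number of observations. Write the likelihood of $\mathcal M$ as

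$$p_Y(y;\theta)=(2\pi\sigma^2)^{-n/2}\exp(-r(\theta)^2/2),\qquad r(\theta)\ge0,$$

and define $r_\varepsilon$ likewise for $\mathcal M_\varepsilon$. Since the error on $g$ is uniform, standard arguments give explicit bounds.

**Theorem 4** *Assume H2.*

1. *For all $y$ and $\theta$, $\;|r(\theta)-r_\varepsilon(\theta)|\le\sqrt n\,\varepsilon/\sigma$.*
2. *For any proper prior, consider the total variation distance between the posterior distributions of $(\theta,\phi)$ in $\mathcal M$ and $\mathcal M_\varepsilon$. Its mean over data generated by the Bayesian model $\mathcal M$ is at most $\sqrt n\,\varepsilon\,E(1/\sigma)$.*

**Proof** 1. The Gibbs variational formula gives

$$r(\theta)^2=\min_Q\big\{E_Q\|y-g\|_2^2/\sigma^2+2\,\mathrm{KL}(Q,\Pi)\big\},$$

where $\Pi$ is the joint law of the random effects. By Minkowski's inequality, replacing $g$ by $g_\varepsilon$ changes the square root of the expression in braces by at most $\sqrt n\,\varepsilon/\sigma$.

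2. Given $(\theta,\phi)$, the two Gaussian laws of $y$ are at distance at most $\sqrt n\,\varepsilon/(\sigma\sqrt{2\pi})$. Integrating this bounds the distance between the joint laws. The mean distance between the conditional laws is at most twice as large. ∎

A prior concentrated at one value of $\theta$ gives the corresponding bound for the conditional distribution of $\phi$.

## 5 Application to pharmacokinetic models

**Saturable elimination.** The example of Donnet and Samson has first-order absorption and Michaelis–Menten elimination. Here $R=1$ and all levels are zero, so (2) only rescales the maximal rate. The same holds for physiologically based models with any first-order circulation and saturable elimination in any number of organs. One random effect shared by the maximal rates is then enough for H3.

**Saturable absorption and metabolites.** Irreversible saturable transfers lie on no cycle. Again $R=1$, and the cost is polynomial in the length of the cascade.

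**Transporters.** Suppose a drug enters a cell by saturable uptake, leaves it at first-order rate $q_1$ and is degraded in it at rate $q_2$. The last two processes form one flow of yield $q_1/(q_1+q_2)$, which we put in $\mathcal L$. H2 then holds when $1+q_1/q_2\le R$.

## 6 Discussion

For the networks considered here, stiffness and accuracy affect the expected cost only through their logarithms. Solver bias can therefore be removed from the estimation algorithms. Theorem 2 shows that the variability of the parameters is essential to the cost bound.

The results are theoretical. The exponents are not optimized, rounding errors are not analyzed, and no numerical experiment is reported. We bound the cost of the iterations, not the number of iterations needed for convergence. Saturable binding, Hill kinetics and lossless cycles through saturable flows are not covered. We do not know whether the dependence on $R$ can be made logarithmic.

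## A Estimates on the linearized system

**Conventions.** Let $n_0$ be a large absolute constant, and put

$$\Gamma=n_0dRM\Lambda/\varepsilon,\qquad\nu=\Gamma^{-n_0},\qquad\delta=\nu^2,\qquad\lambda=\log(1/\delta)=O(\lambda_0).$$

The letter $K$ denotes any quantity bounded by $\Gamma^{O(1)}$, with an absolute exponent independent of $n_0$. We choose $n_0$ last, so that each $K\nu$ below is negligible compared with each $1/K$. Note that $\lambda\le K$.

Let $A$ be the matrix of the first-order flows. Given continuous rates $0\le D_e(r)\le2\Lambda^2$ for the saturable flows, put

$$J(r)=A+\sum_{\rm sat}D_e(r)\gamma_e\mathbf 1_a^\top,\qquad B(r)=\sum_{\rm sat}D_e(r)|\gamma_e|\mathbf 1_a^\top.\tag{5}$$

The propagator $G(t,r)$ of $J$ is nonnegative, with column sums at most 1. The Jacobians of $F$ have the form (5), so the flow of (1) is nonexpansive in $\|\cdot\|_1$. Its solutions are nonnegative and bounded by $K$.

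**Lemma 1** *Under H1 and H2, with $L=Cd^2R\lambda^2$ and $0<t-t_0\le2\Lambda$,*

$$\int_{t_0}^t\Big(|G(t,r)AG(r,t_0)|+G(t,r)B(r)G(r,t_0)\Big)dr\le L\,G(t,t_0)+K\delta .$$

The constant $L$ does not depend on how the rates vary in time. The proof uses the entropy of a Markov chain conditioned on its endpoints, in both time directions, as in the theory of Schrödinger bridges (Léonard, 2014).

**Proof** Add auxiliary first-order flows of rate $\delta$ and yield 1 between all ordered pairs of compartments. By Duhamel's formula, this changes both sides by at most $K\delta$. We work with the enlarged network, whose propagators are positive.

Fix an entry $(i,j)$. Put $v(r)=G(r,t_0)\mathbf 1_j$, $\zeta(r)=G(t,r)^\top\mathbf 1_i$ and $Z=\zeta^\top v=G(t,t_0)_{ij}$. Writing $D_e=q_e$ for first-order flows, define

$$\alpha_e=D_ev_a\zeta_a,\qquad\beta_e=\eta_eD_ev_a\zeta_b .$$

The equations $\dot v=Jv$ and $\dot\zeta=-J^\top\zeta$ give

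$$(\zeta_cv_c)'=\sum_{b(e)=c}\beta_e-\sum_{a(e)=c}\beta_e,\qquad\zeta^\top\dot v=-\dot\zeta^\top v=\sum_e(\beta_e-\alpha_e).\tag{6}$$

Let $\psi(x,y)=x\log(x/y)-x+y$, which is at least $(\sqrt x-\sqrt y)^2$.

*Step 1: forward entropy.* The function $\sum_c\zeta_cv_c\log\zeta_c$ goes from $Z\log Z$ at $t_0$ to 0 at $t$. By (6), its derivative is $\sum_eH_e$, where

$$H_e=\beta_e\log\frac{\zeta_b}{\zeta_a}-\beta_e+\alpha_e=\psi(\beta_e,\eta_e\alpha_e)+(1-\eta_e)\alpha_e=\psi(\beta_e,\alpha_e)+\beta_e\log\frac1{\eta_e}.$$

For an elimination, $H_e=\alpha_e$. Hence

$$\int\sum_eH_e=Z\log(1/Z)\le\lambda(Z+\delta).\tag{7}$$

*Step 2: saturable flows.* The last expression for $H_e$ gives $\alpha_e\le2\beta_e+2H_e$ for every flow, and $\beta_e\le RH_e$ on $\mathcal L$. The function $\sum_c\ell_c\zeta_cv_c$ lies in $[0,dZ]$ and has derivative $\sum_e\beta_e(\ell_b-\ell_a)$. Only the flows in $\mathcal L$ and the auxiliary flows can lower the level. Therefore

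$$\int\sum_{{\rm sat}\setminus\mathcal L}\beta_e\le dZ+d\int\sum_{\mathcal L}\beta_e+K\delta .$$

Together with (7), this gives

$$\int\zeta^\top Bv=\int\sum_{\rm sat}(\alpha_e+\beta_e)\le CdR\lambda Z+K\delta.\tag{8}$$

*Step 3: backward entropy.* Let $m$ be the stationary law of the Markov chain with jump rates $\eta_eq_e$ along the first-order flows. The auxiliary flows ensure that $m\ge\delta/K\ge\delta^2$. The weights $c_e=\eta_eq_em_a$ form a circulation, that is, their inflow and outflow agree at each compartment.

Put $\chi_c=v_c/m_c$. The function $\sum_c\zeta_cv_c\log\chi_c$ goes from $Z\log(1/m_j)$ to $Z\log(Z/m_i)$. By (6),

$$\int\sum_e\Big[\beta_e\log\frac{\chi_a}{\chi_b}-\beta_e+\alpha_e\Big]\le3\lambda(Z+\delta).$$

For first-order flows, $\beta_e=c_e\chi_a\zeta_b$ and $\sum\alpha_e\ge\sum c_e\chi_a\zeta_a=\sum c_e\chi_b\zeta_b$. They thus contribute at least $\sum c_e\zeta_b\psi(\chi_a,\chi_b)$.

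A saturable flow contributes at least $-\beta_e(1+2\lambda+\log(1/v_a))$. Distinguishing $v_a\ge\delta$ from $v_a<\delta$ shows that this is at least $-4\lambda\beta_e-K\delta$. By (7) and (8), the sum over first-order flows

$$\mathcal H=\sum c_e\Big[\big(\sqrt{\chi_a\zeta_b}-\sqrt{\chi_a\zeta_a}\big)^2+\big(\sqrt{\chi_a\zeta_b}-\sqrt{\chi_b\zeta_b}\big)^2\Big]$$

satisfies $\int\mathcal H\le CdR\lambda^2Z+K\delta$.

*Step 4: first-order flows.* We have

$$\zeta^\top Av=\sum c_e\chi_a(\zeta_b-\zeta_a)-\sum(1-\eta_e)\alpha_e .$$

The second sum is controlled by (7). It remains to bound the absolute value of the first by $6d\,\mathcal H$.

A circulation is a nonnegative combination of simple cycles, so it suffices to treat a cycle $1\to2\to\dots\to n\to1$ with $n\le d$ and unit weights. Put $s_k=\sqrt{\chi_k\zeta_k}$ and $s_k'=\sqrt{\chi_k\zeta_{k+1}}$. Then $\prod s_k=\prod s'_k$, and we must bound $S=\sum(s_k'^2-s_k^2)$.

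Here $\mathcal H$ is the sum of the squared increments of the cyclic sequence $s_1,s_1',s_2,s_2',\dots$. The oscillation of this sequence and $\sum|s'_k-s_k|$ are both at most $\sqrt{n\mathcal H}$. Let $\bar s$ be its maximum.

If $\bar s\le2\sqrt{n\mathcal H}$, then $|S|\le2\bar s\sqrt{n\mathcal H}\le4n\mathcal H$. Otherwise all terms lie in $[\bar s/2,\bar s]$. The product identity then gives $S=\sum(\varphi(s_k')-\varphi(s_k))$ with $\varphi(s)=s^2-2\bar s^2\log s$. On that interval $|\varphi'(s)|\le6(\bar s-s)$, so $|S|\le6n\mathcal H$. ∎

**Lemma 2** *Let $J$ be a constant matrix of the form (5), and $\vartheta=1/(12L^2)$. For complex $t$ with $|t|\le\Lambda$ and $|\arg t|\le\vartheta$,*

$$|\mathrm e^{tJ}|\le4\,\mathrm e^{|t|J}+K\delta .$$

**Proof** We first obtain a crude bound from the sector of Dmitriev and Dynkin (1946). With the auxiliary flows, $J$ is an irreducible Markov generator minus a nonnegative diagonal matrix. The generator has a stationary law $m\ge\delta/K$.

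In the norm $(\sum|z_c|^2/m_c)^{1/2}$, decompose its quadratic form along cycles. A cycle of length $n\le d$ gives a circulant form with eigenvalues $\mathrm e^{2\pi\mathrm ik/n}-1$. These satisfy $|\mathrm{Im}|\le-(d/\pi)\mathrm{Re}$. The exponential is therefore a contraction for $|\arg t|\le1/d$, and its $\ell^1$ operator norm is at most $(K/\delta)^{1/2}$. By Gronwall's lemma, removing the auxiliary flows at most doubles this bound for $|t|\le2\Lambda$. So the entries of $\mathrm e^{tJ}$ are at most $1/\delta$ there.

Let $Z(t)$ be one entry. For real $t$, Lemma 1 gives $t|Z'(t)|\le L(Z(t)+K\delta)$. Hence $Z\le2(Z(t)+K\delta)$ on the real diameter of the disc with centre $t$ and radius $t/(2L)$.

Apply the two-constants theorem to each half-disc. At a distance at most $\vartheta t$ from the centre, the arc has harmonic measure at most $4L\vartheta$. The bound is therefore multiplied by at most $\delta^{-8L\vartheta}\le2$. ∎

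Now fix a dosing interval and measure time from its start. Let $G$ be the propagator of $F'(x(t))$, and put

$$\bar f=\sum_{\rm sat}|\gamma_e|f_e(x_a),\qquad w(t)=\int_0^tG(t,r)\bar f\,dr,\qquad P(t)=G(t,0)x(0)+\int_0^tG(t,r)(u+\bar f)\,dr .$$

**Lemma 3 (Harnack inequality)** *We have $t|\dot x(t)|\le2LP(t)+K\delta$ and $P\le x+2w$. Moreover, $G(t,t_0)P(t_0)\le P(t)$ for $t_0\le t$.*

**Proof** By concavity, $0\le f_e-x_af_e'\le f_e$. Thus $\dot x=F'(x)x+u+\tilde f$ with $|\tilde f|\le\bar f$, and

$$x(r)=G(r,0)x(0)+\int_0^rG(r,r')(u+\tilde f)\,dr'.\tag{9}$$

This gives $P\le x+2w$. Since $\dot x(t)=G(t,r)\dot x(r)$ for every $r\le t$,

$$t\dot x(t)=\int_0^tG(t,r)\dot x(r)\,dr .$$

We have $|\dot x-Ax|\le u+\bar f$, which contributes at most $P(t)$. In the term $\int G(t,r)Ax(r)dr$, substitute (9) and apply Lemma 1 from the times 0 and $r'$. This term is at most $LP(t)+K\delta$ in absolute value. The last assertion follows from the definition of $P$. ∎

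**Lemma 4** *On the segment of Theorem 1, for all $i$ and $t$,*

$$\int_0^{s_1}\frac{P_i(t)}{\kappa+x_i(t)}\,ds\le Cd\lambda .$$

**Proof** Put $\hat x_i=\mathrm e^{-s\ell_i/d}x_i$ and $\hat w_i=\mathrm e^{-s\ell_i/d}w_i$. By (2), the equation for $\hat x$ depends on $s$ as follows.

- The removal by a saturable flow is multiplied by $\mathrm e^{s/(2d)}$.
- Its delivery is multiplied by $\mathrm e^{cs}$, where $c=(\ell_a-\ell_b+1/2)/d$, decreased by 1 if $e\in\mathcal L$. In both cases $c\le-1/(2d)$.
- First-order removals do not depend on $s$. First-order deliveries, doses and infusions are nonincreasing in $s$.

So $-\partial_s\hat x$ solves the variational equation with nonnegative data, and its source is at least $1/(2d)$ times the rescaled $\bar f$. Positivity of the propagator gives $-\partial_s\hat x\ge\hat w/(2d)$. Since $s\le1$,

$$\frac{w_i}{\kappa+x_i}\le\frac{\hat w_i}{\kappa/\mathrm e+\hat x_i}\le-2d\,\partial_s\log(\kappa/\mathrm e+\hat x_i).$$

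The integral of the right side is at most $2d\log K$. We conclude with $P\le x+2w$. ∎

## B The iterated Local Linearization scheme

Take $\rho=1/(600L)$ and $p=\lceil\log_2(1/\nu)\rceil$. Write $x^+=\bar x+\kappa\mathbf 1$.

### B.1 Convergence of the corrections

Let $\omega(t)=W(t)+\nu\,\mathrm e^{tJ}\mathbf 1+\nu\int_0^t\mathrm e^{rJ}\mathbf 1\,dr$. The diagonal of $J$ is at least $-K$, so $\nu/K\le\omega\le2\rho x^+$ on $[0,h]$. Terms $K\delta$ are thus negligible compared with $\omega$.

Consider the holomorphic functions on the sector $\{0<|t|<h,\ |\arg t|<\vartheta\}$ such that $|z(t)|\le10\,\omega(|t|)$, with the supremum norm weighted by $\omega$. They satisfy $|z|\le20\rho x^+$. For a saturable flow,

$$f_e'(\bar x_a+z_a)/f_e'(\bar x_a)=\big(1+z_a/(k_e+\bar x_a)\big)^{-2},\qquad k_e\ge\kappa.\tag{10}$$

Hence $|N(z)-N(\tilde z)|\le60\rho B|z-\tilde z|$, where $B$ is evaluated at $\bar x$.

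The function $\omega$ solves $\dot\omega=J\omega+|F(\bar x)|+\nu\mathbf 1$, whose data are nonnegative. Lemma 2, followed by Lemma 1 applied to Duhamel's formula for $\omega$, gives along each ray

$$\int_0^t|\mathrm e^{(t-r)J}|\,|F(\bar x)|\,|dr|\le5\,\omega(|t|),\qquad\int_0^t|\mathrm e^{(t-r)J}|\,B\,\omega(|r|)\,|dr|\le5L\,\omega(|t|).$$

The map (4) therefore has Lipschitz constant $300\rho L=1/2$ and preserves our set of functions. Its fixed point is the exact increment from $\bar x$. This increment is bounded by $20\rho x^+$ and lies within $K\nu$ of $z^{(p)}$.

### B.2 Cost and error of a step

The function $W$ is nondecreasing and $K$-Lipschitz. So $h$ can be found by $O(\lambda)$ bisections, and $h\ge1/K$ unless the step ends a dosing interval.

We use a geometrically graded mesh, as in $hp$ methods (Schötzau and Schwab, 2000). Divide $[0,h]$ into two end cells of length $2^{-p^2}h$ and $O(p^2/\vartheta)$ inner cells. Each inner cell has length at most $\vartheta/2$ times its distance to $\{0,h\}$. On every cell, interpolate with degree $p^2$ at Chebyshev nodes. The Lebesgue constant is at most $p^2+1\le K$.

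For the exact iterates, $z^{(m)}$ and $N(z^{(m)})$ are then reproduced within $K2^{-p^2}$. On an inner cell, this follows from Taylor expansion on a disc whose radius is the length of the cell. On the end cells, it follows because these functions are $K$-Lipschitz.

Each iteration multiplies previous errors by at most $K$. For $n_0$ large, the accumulated error is at most $K^{p+1}2^{-p^2}\le\nu$. In particular, the computed iterates remain where $N$ is $K$-Lipschitz.

On each cell, (4) is now a linear ODE with a polynomial source. Its solution is given by the exponential of a matrix $X$ of size at most $d+p^2+1$. Both $\|X\|$ and $\sup_{0\le r\le1}\|\mathrm e^{rX}\|$ are $2^{O(p^2)}$. So $(I+2^{-j}X)^{2^j}$ has negligible error for some $j=O(p^2)$, and it is obtained by $j$ squarings. The same method evaluates $W$. A step thus costs a polynomial in $d$, $p$ and $1/\vartheta$.

There are at most $K$ steps, each with local error $K\nu$. The exact flow and the positive part are nonexpansive, so the global error is at most $K\nu\le\varepsilon$. Interpolating $\bar x+z^{(p)}$ gives $x_\varepsilon$. This proves part 1 of Theorem 1.

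### B.3 Number of steps

Fix a dosing interval and set aside its last step. A step $[t_0,t_0+h]$ with $h>t_0$ more than doubles the elapsed time, so there are $O(\lambda)$ such steps. Consider any other step, for which $1/K\le h\le t_0$.

On this step $|x(t)-\bar x|\le21\rho x^+$. By (10), each rate $f_e'(x_a(t))$ is within a factor $1\pm63\rho$ of $f_e'(\bar x_a)$. Let $G_\mu$ be the propagator of $(1-\mu)J+\mu F'(x(t))$, for $\mu\in[0,1]$. This matrix has the form (5), so Duhamel's formula and Lemma 1 give

$$|\partial_\mu G_\mu|\le71\rho L(G_\mu+K\delta).$$

Integrating in $\mu$ gives $\mathrm e^{(t-t_0)J}\le2G(t,t_0)+K\delta$. We also have $|F(\bar x)|\le|\dot x(t_0)|+K\nu$. By Lemma 3 and $t\le2t_0$,

$$W(h)\le\frac{4L}{t_0}\int_{t_0}^{t_0+h}G(t,t_0)P(t_0)\,dt+K\nu\le8L\int_{t_0}^{t_0+h}P(t)\frac{dt}t+K\nu .$$

Some coordinate satisfies $W_i(h)\ge\rho x_i^+/2$, and $\kappa+x_i(t)\le2x_i^+$ on the step. Therefore

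$$\int_{t_0}^{t_0+h}\frac{P_i(t)}{\kappa+x_i(t)}\frac{dt}t\ge\frac{\rho}{64L}.$$

The number of steps in the dosing interval is thus at most

$$C\lambda+CL^2\sum_i\int_{t\ge1/K}\frac{P_i(t)}{\kappa+x_i(t)}\frac{dt}t .$$

By Fubini's theorem and Lemma 4, its integral over $s$ is $O(L^2d^2\lambda^2)=O(d^6R^2\lambda^6)$. Summing over the $M$ intervals proves part 2 of Theorem 1. ∎

### B.4 Proof of Corollary 1

Put $\Theta(\phi)=M\big(dR(\|\phi\|_\infty+\log(M\Lambda_0/\varepsilon))\big)^q$. On a segment $\phi+s\xi$ with $s$ in an interval of length at most 1, $\Theta$ varies by a bounded factor and $\Lambda(\phi)$ takes at most two values. For each value, H1 and H2 hold on a subsegment. By Theorem 1, the integral of the cost over the segment is at most $C\Theta$, evaluated at any of its points.

By H3, $\phi=\phi'+s\xi$ with $s\sim\mathcal N(0,\tau^2)$ independent of $\phi'$. The law of $s$ is the mixture of the uniform laws on $[-r,r]$, where $r/\tau$ has the $\chi_3$ distribution. Cut $[-r,r]$ into $\lceil2r\rceil$ equal parts. If $r\ge1/2$, they have length at least $1/2$. If $r<1/2$, there is one part, which contains $s=0$. Hence

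$$E\,\mathrm{cost}\le C\,E\Theta(\phi)+C\,E(1/r)\,E\Theta(\phi').$$

Finally, $E(1/r)\le1/\tau$, and $E\Theta(\phi')\le E\Theta(\phi)$ by Jensen's inequality. ∎

## C Proof of Theorem 2

We iterate a tent map, as Telgarsky (2016) does for neural networks. Put $Q=48\cdot4^n$ and $k=Q^{-3}$.

A gate of capacity $c\le1$ is a compartment with a saturable outflow $cx/(k+x)$ and a first-order outflow $Qx$, called its overflow. Let $o$ be the total outflow. Distinguishing $x\le Q^{-2}$ from $x>Q^{-2}$ shows that the two outflows are within $1/Q$ of $\min(o,c)$ and $(o-c)_+$.

Suppose the inflow is within $\Delta$ of a 1-Lipschitz function $\iota\ge0$, and choose the initial amount so that $o(0)=\iota(0)$. We have $\dot o=o'(x)(\text{inflow}-o)$ with $o'(x)\ge Q$, hence $|o-\iota|\le\Delta+1/Q$. The two outflows are then within $\Delta+2/Q$ of $\min(\iota,c)$ and $(\iota-c)_+$.

Two first-order compartments produce the flows $\iota_0=\mathrm e^{-t}$ and $\bar\iota_0=1-\mathrm e^{-t}$. For $j\le n$, put

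$$c_j=2^{-j},\qquad\iota_j=|\iota_{j-1}-c_j|,\qquad\bar\iota_j=c_j-\iota_j .$$

Stage $j$ consists of three gates of capacity $c_j$. The first two receive $\iota_{j-1}$ and $\bar\iota_{j-1}$. Ideally, their overflows add up to $\iota_j$ and their saturable outflows to $2c_j-\iota_j$. The latter feed the third gate, whose overflow is $\bar\iota_j$ and whose saturable outflow is eliminated.

All ideal inflows are 1-Lipschitz, so the errors satisfy $\Delta_j\le2\Delta_{j-1}+6/Q$ with $\Delta_0=0$. Send the flow approximating $\iota_n$ into a last compartment, eliminated at rate $Q$ and started at $\iota_n(0)/Q$. Its amount $x$ satisfies

$$|Qx-\iota_n|\le6\cdot2^n/Q=2^{-n}/8 .$$

At the times when $\mathrm e^{-t}=j2^{-n}$, for $2^{n-1}\le j\le2^n$, the function $\iota_n$ alternates between 0 and $2^{-n}$. Any function within $\varepsilon=2^{-n}/(4Q)$ of $x$ therefore crosses the level $2^{-n-1}/Q$ at least $2^{n-1}$ times. A function with $m$ polynomial pieces of degree at most $D$ crosses a level fewer than $m(D+1)$ times. The network is acyclic, with $d=6n+3$ and $\Lambda=Q^3$. ∎
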